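# The Fairness–Efficiency Frontier of Collaborative Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative *Bayesian optimization* (BO), a mediator assigns input queries to $n$ parties, and each party keeps the noisy outputs that it observes as its rewards. This paper asks how equal these realized rewards can be kept for a given regret. We show that the frontier is a hyperbola. For regret budgets between $\sqrt T$ and $T$ that dominate the cost of learning, the smallest product of regret per party and time-averaged generalized Gini unfairness is asymptotic to $C(\mathbf w)\sigma^2T$, where $\sigma^2$ is the noise variance. The constant depends on the welfare weights $\mathbf w$, but not on the objective function, kernel, or domain. We determine it exactly for two parties, within a factor of two for every $n$, and within a factor of $1+o(1)$ as $n\to\infty$, uniformly in $\mathbf w$. All three upper bounds come from one algorithm that never sees the weights: whenever the richest party is too far above the average, it evaluates a random input.

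## 1. Introduction

Parties that optimize the same costly black-box function can save evaluations by pooling their data. When the outputs are also rewards (e.g., fares or crop yields), each party cares about how its rewards compare with those of the others. The work of Sim et al. (2021) has formalized this setting with the *generalized Gini social-evaluation function* (G2SF). Its algorithm tracks every party's *realized cumulative utility* (CU), favors the poorer parties, and has a sublinear *fair regret*. Its experiments report inefficiency and unfairness separately and show that a parameter $\rho$ exchanges one for the other.

*What is the best possible rate of this exchange?* A bound on the fair regret cannot tell us, because the fair regret always lies between two fixed multiples of the ordinary regret (Sec. 3.2). It may even appear that the conflict is temporary, since all parties can evaluate the maximizer once it is found. However, their realized CUs then drift apart as independent random walks. The mediator cannot lift an unlucky party, as no input is better than the maximizer. It can only hold back a lucky one, and this costs regret.

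*Then, which party should be held back, and does the answer depend on the welfare weights?* Egalitarian weights look only at the poorest party, while the classical Gini weights look at everyone, so one would expect them to require different algorithms. We show that a single rule is nearly optimal for all weights. Our contributions are:

- Proving a lower bound on the product of regret and unfairness that holds for every algorithm, objective function, and horizon (Sec. 3);
- Designing a weight-free wrapper for any no-regret batch BO algorithm that meets the bound with the exact constant for $n=2$ and as $n\to\infty$, and within a factor of two otherwise (Sec. 4.1);
- Showing that, for every $n$ and $\mathbf w$, the asymptotic frontier is one hyperbola shared by all objective functions (Sec. 4.2).

We know of no earlier characterization of this frontier in BO or in multi-agent bandits. The closest results are compared with ours in Sec. 6.

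## 2. Problem Formulation and Background

There are $n\ge2$ parties and a bounded measurable objective function $f:\mathcal X\to\mathbb R$ with maximum $f^*=f(\mathbf x^*)$. Let $B\triangleq f^*-\inf f$. In iteration $t=1,\dots,T$, the mediator assigns an input $\mathbf x_t^i$ to each party $i\in[n]$, who receives $y_t^i\triangleq f(\mathbf x_t^i)+\epsilon_t^i$. The noises are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. An *algorithm* is any rule, possibly randomized and dependent on $T$, that selects the inputs from past data. Unless stated otherwise, limits are taken as $T\to\infty$ with all else fixed.

### 2.1. Regret and Realized Utility

Let $r_t^i\triangleq f^*-f(\mathbf x_t^i)$, and let $R_T\triangleq\sum_{t\le T}\sum_i r_t^i$ be the full cumulative regret. The realized CU of party $i$ after iteration $t$ is $\lambda_t^i\triangleq\sum_{t'\le t}y_{t'}^i$. We write $\mathbf r_t,\boldsymbol\epsilon_t,\boldsymbol\lambda_t$ for the vectors over all parties. Inefficiency is measured for the average party or for the worst-off party:
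$$\bar R_T\triangleq\mathbb E[R_T]/n,\qquad Q_T\triangleq\mathbb E\big[Tf^*-\min_i\lambda_T^i\big].$$

### 2.2. Social Welfare and Unfairness

Let $w_1\ge\dots\ge w_n\ge0$ be weights that sum to $1$ and are not all equal. For $\mathbf a\in\mathbb R^n$ with mean $\bar a$ and sorted entries $a_{(1)}\le\dots\le a_{(n)}$, the G2SF is $W(\mathbf a)\triangleq\sum_iw_ia_{(i)}$ and its inequality index is $I(\mathbf a)\triangleq\bar a-W(\mathbf a)$ (Weymark, 1981). The *unfairness* of an algorithm is
$$F_T\triangleq\frac1T\sum_{t=1}^T\mathbb E[I(\boldsymbol\lambda_t)].$$
This is the expectation of the metric that Sim et al. (2021) report in their real-world experiments.

Let $c_k\triangleq\sum_{i\le k}w_i-k/n$. The sequence $c_0,\dots,c_n$ is concave, with $c_0=c_n=0$ and $c_1>0$. Summation by parts gives
$$I(\mathbf a)=\sum_{k=1}^{n-1}c_k\,(a_{(k+1)}-a_{(k)}).\tag{1}$$
Let $P\mathbf a\triangleq\mathbf a-\bar a\mathbf 1$. The index $I$ is convex, positively homogeneous, Lipschitz, and satisfies $I(P\mathbf a)=I(\mathbf a)$. Since $c_1(1-k/n)\le c_k\le1-k/n$,
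$$c_1(\bar a-a_{(1)})\le I(\mathbf a)\le\bar a-a_{(1)}\le\|P\mathbf a\|.\tag{2}$$
The weights enter our explicit bounds through one number:
$$\Xi(\mathbf w)\triangleq\sum_{k=1}^{n-1}\frac{c_k}{k}.$$

## 3. Limits of Fairness in Collaborative BO

### 3.1. Efficiency vs. Fairness

Define the *frontier constant*
$$C(\mathbf w)\triangleq\inf\frac{Q_TF_T}{\sigma^2T},$$
where the infimum is over all objective functions, noise levels, horizons, and algorithms, including algorithms that know $f$.

**Theorem 1.** *There are numbers $\kappa_n\ge1/4$, depending only on $n$ and satisfying $\kappa_n=1/2-O(\ln\ln n/\ln n)$ as $n\to\infty$, such that $C(\mathbf w)\ge\kappa_n\Xi(\mathbf w)$ for all $\mathbf w$. That is, for every algorithm, $f$, and $T$,*
$$Q_T\,F_T\ge\kappa_n\,\Xi(\mathbf w)\,\sigma^2T.$$

The proof is in Appendix A. Informally, each time the $k$-th and $(k+1)$-th poorest parties are nearly tied, the unluckier one ends up among the $k$ poorest. So, a gap of typical size $d$ at rank $k$ drains the $k$ poorest parties at a rate of order $\sigma^2/d$. Their total loss is at most $kQ_T$, which forces $d\gtrsim\sigma^2T/(kQ_T)$. Summing over the ranks in (1) produces $\Xi(\mathbf w)$. Treating one gap at a time gives the constant $1/4$, and treating long blocks of adjacent gaps raises it to $1/2$.

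The same constant governs the regret of the average party:

**Corollary 1.** *If $\bar R_T\le\beta_T$ and $\beta_T/\sqrt T\to\infty$, then $F_T\ge(C(\mathbf w)-o(1))\,\sigma^2T/\beta_T$.*

### 3.2. Consequence for the Fair Regret

With normalized weights, the fair regret of Sim et al. (2021) is
$$S'_T\triangleq\sum_{t\le T}\big[W(\boldsymbol\lambda_{t-1}+f^*\mathbf 1)-W(\boldsymbol\lambda_{t-1}+f^*\mathbf 1-\mathbf r_t)\big].$$
As $W$ increases in each coordinate at a rate between $w_n$ and $w_1$, we have $w_nR_T\le S'_T\le w_1R_T$. The Gaussian maximal inequality gives $Q_T\le\mathbb E[R_T]+\sigma\sqrt{2T\ln n}$. Hence, for $w_n>0$, Theorem 1 yields
$$F_T\ge\frac{\Xi(\mathbf w)\,\sigma^2T}{4\big(\mathbb E[S'_T]/w_n+\sigma\sqrt{2T\ln n}\big)}.\tag{3}$$
An upper bound on the fair regret therefore implies a *lower* bound on the unfairness.

*Remark 1.* By the Cauchy–Schwarz inequality, (3) also holds when the expectations include a prior on $f$. On a finite domain with a Gaussian process prior, Theorem 1 of Sim et al. (2021) with $\delta=1/T$ gives $\mathbb E[S'_T]=\tilde O(\sqrt T)$. Their algorithm thus has $F_T=\tilde\Omega(\sqrt T)$ for every fixed $\rho$. In comparison, assigning the batches of any algorithm in a uniformly random order makes $P\boldsymbol\lambda_t$ a martingale and gives $F_T=O(\sqrt T)$. A polynomial gain in fairness needs a polynomially larger regret, which we next show how to spend.

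## 4. Collaborative BO on the Frontier

Our algorithm takes a distribution $\nu$ on $\mathcal X$ and a batch BO algorithm $\mathcal A$ with batch size $n$. We assume the following:

**A1 Coverage.** For all $\eta>0$, $\nu\{f>f^*-\eta\}>0$. Also, $\Delta^*\triangleq f^*-\int f\,d\nu>0$.

**A2 No regret.** The expected full cumulative regret $R_T^{\mathcal A}$ of $\mathcal A$ on $f$ over $T$ batches is $o(T)$.

The uniform distribution satisfies A1 for every non-constant $f$ on a finite domain, and for every non-constant continuous $f$ on a box.

The algorithm starts with a *pilot*. It draws $M\triangleq\lceil\ln^2T\rceil$ candidates independently from $\nu$, and all parties evaluate each candidate for $M$ iterations. The candidate with the largest sample mean is the *anchor* $\mathbf x^+$. After these $T_0\triangleq M^2$ iterations, two types of iteration are used:

- In an *ordinary iteration*, the next batch of $\mathcal A$ is assigned to the parties in a uniformly random order. Only these outputs are returned to $\mathcal A$.
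- In a *levelling iteration against party $i$*, party $i$ evaluates a fresh draw from $\nu$ and the others evaluate $\mathbf x^+$.

**Threshold algorithm with parameter $D$.** In iteration $t>T_0$, if $\max_i\lambda^i_{t-1}-\bar\lambda_{t-1}>D$, level against the richest party (breaking ties by index). Otherwise, perform an ordinary iteration.

### 4.1. Regret and Unfairness Bounds

**Theorem 2.** *Assume A1 and A2. If $D\to\infty$ and $D=o(\sqrt T)$, then the threshold algorithm satisfies, for every $\mathbf w$,*
$$F_T=(1+o(1))\,\Xi(\mathbf w)\,D,\qquad\bar R_T\le Q_T\le\frac{R_T^{\mathcal A}}n+(1+o(1))\Big(1-\frac1n\Big)\frac{\sigma^2T}{2D}.$$

The proof is in Appendix B. It shows that $P\boldsymbol\lambda_t$ behaves like a Langevin sampler for the uniform distribution on a simplex, under which the gap at rank $k$ has mean $D/k$. This matches the $1/k$ profile of the lower bound at every rank, which explains why the algorithm does not need $\mathbf w$.

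Taking an $\mathcal A$ that always returns $\mathbf x^*$ and combining Theorems 1 and 2, we obtain
$$\max\Big\{\frac14,\ \frac12-O\Big(\frac{\ln\ln n}{\ln n}\Big)\Big\}\ \le\ \frac{C(\mathbf w)}{\Xi(\mathbf w)}\ \le\ \frac12-\frac1{2n}.\tag{4}$$
The two sides agree at $n=2$ and as $n\to\infty$, and their ratio is always less than $2$. The threshold algorithm achieves the right-hand side without knowing $f$ whenever $R_T^{\mathcal A}=o(T/D)$.

### 4.2. The Exact Frontier

For intermediate $n$, (4) does not give the value of $C(\mathbf w)$. Corollary 1 is nevertheless tight:

**Theorem 3.** *Assume A1 and A2. Let $\sqrt T+R_T^{\mathcal A}=o(\beta_T)$ and $\beta_T=o(T)$. For every $\mathbf w$ and $\eta>0$, there is an algorithm, which uses $\sigma$ and $\mathbf w$ but does not know $f$, with*
$$\bar R_T\le(1+o(1))\beta_T,\qquad F_T\le(C(\mathbf w)+\eta+o(1))\,\sigma^2T/\beta_T.$$

The proof is in Appendix C. It rescales a nearly optimal algorithm for one instance and replays it on the unknown $f$ through levelling iterations.

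## 5. Discussion

**Observations about the rates.** If $R_T^{\mathcal A}=\tilde O(\sqrt T)$, then for each $1/2<\alpha<1$, a regret of order $T^\alpha$ buys an unfairness of order $T^{1-\alpha}$ and no better. The difficulty of optimizing $f$ affects which budgets are feasible, but it does not move the hyperbola.

**Observations about the weights.** Table 1 evaluates (4) for three common choices, where $H_n$ is the $n$-th harmonic number. Under the classical Gini weights, the constant stays bounded as the collaboration grows. Under the geometric weights of Sim et al. (2021) with fixed $\rho<1$, it grows like that of the egalitarian weights.

*Table 1. Frontier constants.*

| Weights | $\Xi(\mathbf w)$ | $C(\mathbf w)$ at $n=2$ | $C(\mathbf w)$ as $n\to\infty$ |
|---|---|---|---|
| Gini, $w_i\propto2(n-i)+1$ | $\frac{n-1}{2n}$ | $\frac1{16}$ | $\to\frac14$ |
| Geometric, $w_i\propto\rho^{i-1}$ | $\sum_{k=1}^n\frac{1-\rho^k}{k(1-\rho^n)}-1$ | $\frac{1-\rho}{8(1+\rho)}$ | $\sim\frac12\ln n$ |
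| Egalitarian, $w_1=1$ | $H_n-1$ | $\frac18$ | $\sim\frac12\ln n$ |

**Scope.** Our results concern realized CUs. The lower bound does not apply to the noiseless CUs $\sum_tf(\mathbf x_t^i)$, which Sim et al. (2021) also consider. Theorem 1 is non-asymptotic, whereas Theorems 2 and 3 fix $n$. Optimality for large $n$ therefore means taking $T\to\infty$ first.

## 6. Related Work

Table 2 groups the neighboring works. The closest in spirit is that of Ben-Porat et al. (2025), who analyze envy in realized cumulative rewards and give an envy-capping algorithm for uniformly distributed rewards. In their model, parties pulling the same arm in a round receive the same reward, so the source of unfairness studied here is absent. The work of Sinclair et al. (2021) has proved an inverse relation between envy and waste, tight up to logarithms, when a fixed stock is divided among random arrivals. Our relation has the same shape, but it concerns recurring parties and has sharp constants.

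We also draw on ideas from outside BO. For $n=2$ and known $f$, our problem is a discrete analogue of one-dimensional singular control, where reflection at a barrier is a classical solution (Karatzas, 1983). The $1/k$ profile of gaps appears, up to reflection, in the stationary Atlas model (Banner et al., 2005; Pal & Pitman, 2008). Pushing the extreme particle is asymptotically optimal for Aldous's survival problem (Tang & Tsai, 2018). Lemma 1 adds a rank-by-rank lower bound on the gaps under *every* adaptive one-sided control. The Wasserstein argument in Appendix B is adapted from Durmus et al. (2019).

*Table 2. Neighboring lines of work.*

| Topic | References |
|---|---|
| Fair regret in BO | Sim et al. (2021) |
| Sharing expected regret among groups | Baek & Farias (2021); Blanchard & Goyal (2025) |
| Welfare of expected rewards across rounds | Sarkar et al. (2026) |
| Realized envy vs. efficiency | Ben-Porat et al. (2025); Sinclair et al. (2021) |

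## 7. Conclusion

Under observation noise, regret and realized unfairness in collaborative BO are inversely proportional at best. Making the richest party explore once its lead exceeds a threshold is within a factor of two of the frontier for all G2SF weights, and it is asymptotically optimal for two parties and for many. A closed form for $C(\mathbf w)$ at a fixed $n\ge3$ remains open.

## A. Proofs for Section 3

Let $\mathbf z_t\triangleq\boldsymbol\lambda_t-tf^*\mathbf 1$, so that $\mathbf z_t=\mathbf z_{t-1}-\mathbf r_t+\boldsymbol\epsilon_t$ and $Q_T=-\mathbb E[\min_iz_T^i]$. Using independent Brownian bridges, write $\boldsymbol\epsilon_t=\boldsymbol\omega_t-\boldsymbol\omega_{t-1}$ for an $n$-dimensional Brownian motion $\boldsymbol\omega$ with variance $\sigma^2$. For $s\in(t-1,t]$, set $\mathbf z_s\triangleq\mathbf z_{t-1}-\mathbf r_t+\boldsymbol\omega_s-\boldsymbol\omega_{t-1}$. Define the mean gaps
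$$d_k\triangleq\frac1T\int_0^T\mathbb E\big[z_{s,(k+1)}-z_{s,(k)}\big]\,ds>0.$$
Jensen's inequality gives $\mathbb E[I(\mathbf z_s)]\le\mathbb E[I(\mathbf z_t)]$ for $s\in(t-1,t]$. So, by (1),
$$F_T\ge\sum_{k=1}^{n-1}c_kd_k.\tag{5}$$

### A.1. A Block of Gaps

**Lemma 1.** *Let $\mathcal J=\{p,\dots,p+L-1\}\subseteq[n-1]$, and let $m\in[L]$. Then*
$$\sum_{k\in\mathcal J}d_k\ \ge\ \frac{\sigma^2T}{2Q_T}\cdot\frac m{m+1}\cdot\frac{\big(L-\frac{m-1}2\big)^2}{\sum_{k\in\mathcal J}k}.$$

*Proof.* **Step 1: a potential.** Fix $h>0$. Let $\psi$ be the even function with $\psi(0)=0$ and $\psi''(u)=(h-|u|)_+/h^2$. Then $|\psi'|\le1/2$. Define
$$G(\mathbf a)\triangleq\sum_{p\le i<j\le p+L}\psi(a_j-a_i)-\frac L2\sum_{i=p}^{p+L}a_i-L\sum_{i<p}a_i.$$
The coordinates form three groups: $i<p$, $p\le i\le p+L$, and $i>p+L$. The function $G$ is symmetric within each group. Its derivative $\partial_iG$ equals $-L$ on the first group, lies in $[-L,0]$ on the second, and equals $0$ on the third.

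Suppose that $i$ is in an earlier group than $j$ and $a_i>a_j$. Swapping these entries moves $\mathbf a$ in the direction $\mathbf e_j-\mathbf e_i$, along which $G$ does not decrease. So, sorting in ascending order maximizes $G$ over the permutations of $\mathbf a$.

Let $\Phi(\mathbf a)$ be this maximum. Then $\Phi$ is symmetric, Lipschitz, and non-increasing in each coordinate. Moreover, $\Phi(\mathbf 0)=0$ and
$$\Phi(\mathbf a)\le\Phi(a_{(1)}\mathbf 1)=-a_{(1)}\sum_{k\in\mathcal J}k.\tag{6}$$

**Step 2: noise increases the potential.** Let $g(\mathbf a)\triangleq\sum_{p\le i<j\le p+L}\psi''(a_{(j)}-a_{(i)})$. The Laplacian of $G$ is Lipschitz and equals $2g(\mathbf a)$ at a sorted $\mathbf a$. For such $\mathbf a$, Itô's formula gives
$$\mathbb E[\Phi(\mathbf a+\boldsymbol\omega_u)]\ge\mathbb E[G(\mathbf a+\boldsymbol\omega_u)]\ge\Phi(\mathbf a)+\sigma^2u\,g(\mathbf a)-O(u^{3/2}),$$
uniformly in $\mathbf a$. By symmetry, the inequality between the outer terms holds for all $\mathbf a$.

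Apply it along a mesh of width $u\to0$ in each interval $(t-1,t]$. The Riemann sums converge because $g$ is bounded and continuous. The jumps $-\mathbf r_t\le\mathbf 0$ do not decrease $\Phi$. With (6), we get
$$\sigma^2\int_0^T\mathbb E[g(\mathbf z_s)]\,ds\le\mathbb E[\Phi(\mathbf z_T)]\le Q_T\sum_{k\in\mathcal J}k.\tag{7}$$

**Step 3: a narrow block has many close pairs.** In $g$, keep only the pairs with $j-i=l\le m$, and use $\psi''(u)\ge1/h-u/h^2$ for $u\ge0$. For each $l$, there are $L+1-l$ such pairs. Their differences sum to at most $l\,(a_{(p+L)}-a_{(p)})$, since each gap is counted at most $l$ times. With $A\triangleq m(L-\frac{m-1}2)$ and $d\triangleq\sum_{k\in\mathcal J}d_k$, this gives
$$\frac1T\int_0^T\mathbb E[g(\mathbf z_s)]\,ds\ge\frac Ah-\frac{m(m+1)\,d}{2h^2}.$$
At $h=m(m+1)d/A$, the right-hand side is $A^2/(2m(m+1)d)$. Substituting into (7) proves the lemma. ∎

### A.2. Proof of Theorem 1

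With $L=m=1$, Lemma 1 gives $d_k\ge\sigma^2T/(4kQ_T)$. By (5), $Q_TF_T\ge\Xi(\mathbf w)\sigma^2T/4$.

Now let $m=\lceil\ln n\rceil$, $L=m^2$, and $K=m^3$, with $n$ large enough that $n\ge4K$. Starting at index $K$, lay down as many consecutive blocks of $L$ indices as fit in $[K,n-K]$.

Concavity and nonnegativity of $(c_k)$ imply
$$c_l\ge\frac lk\,c_k\quad(l\le k),\qquad c_l\ge\frac{n-l}{n-k}\,c_k\quad(l\ge k).\tag{8}$$
For $k,l$ in the same block $\mathcal J$, we therefore have $c_l\ge(1-1/m)c_k$. We also have $k\ge(1-1/m)l$, so $L^2/\sum_{\mathcal J}k\ge(1-1/m)\sum_{\mathcal J}1/k$. Both $\frac m{m+1}$ and $(1-\frac{m-1}{2L})^2$ are at least $1-1/m$. Lemma 1 then gives
$$\sum_{k\in\mathcal J}c_kd_k\ge\frac{\sigma^2T}{2Q_T}\Big(1-\frac1m\Big)^4\sum_{k\in\mathcal J}\frac{c_k}k.$$

It remains to bound the part of $\Xi=\Xi(\mathbf w)$ from uncovered indices. At most $2K$ of them lie at the top. As $c_k/k$ is non-increasing, they contribute at most $2K\Xi/(n-1)$.

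For those at the bottom, let $c^*\triangleq\max_{k<K}c_k$. They contribute at most $c^*(1+\ln K)$. By (8), $c_l\ge c^*/2$ for $K\le l\le n/2$, so $\Xi\ge(c^*/2)\ln(n/(2K))$.

By (5), we may take $\kappa_n$ to be the larger of $1/4$ and
$$\frac12\Big(1-\frac1m\Big)^4\Big(1-\frac{2K}{n-1}-\frac{2(1+\ln K)}{\ln(n/(2K))}\Big)=\frac12-O\Big(\frac{\ln\ln n}{\ln n}\Big).\qquad∎$$

### A.3. Proof of Corollary 1

It suffices to consider subsequences on which $\beta_TF_T/T$ is bounded. On them, $F_T=o(\beta_T)$. Fix $\eta\in(0,1)$. Some integer $t\in[(1-\eta)T,T]$ has $\mathbb E[I(\boldsymbol\lambda_t)]\le F_T/\eta$. By (2),
$$Q_t=\bar R_t+\mathbb E\big[\bar\lambda_t-\min_i\lambda_t^i\big]\le\beta_T+\frac{F_T}{\eta c_1}=(1+o(1))\beta_T.$$
Also, $F_t\le F_T/(1-\eta)$. Since $Q_tF_t\ge C(\mathbf w)\sigma^2t$, we get $(1+o(1))\beta_TF_T\ge(1-\eta)^2C(\mathbf w)\sigma^2T$. Let $\eta\to0$. ∎

## B. Proof of Theorem 2

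Let $\mathbf Y_t\triangleq P\boldsymbol\lambda_t$, which lies in the hyperplane $\mathcal H\triangleq\{\mathbf a:\bar a=0\}$. With $\mathbf u_t\triangleq-P\mathbf r_t$, we have $\mathbf Y_t=\mathbf Y_{t-1}+\mathbf u_t+P\boldsymbol\epsilon_t$.

### B.1. The Pilot and the Two Types of Iteration

Let $\hat\Delta$ be the anchor's sample mean minus the mean of all pilot outputs. Fix $\eta>0$. By A1, Gaussian tail bounds, and Hoeffding's inequality, the following hold except with probability $O(Me^{-\Omega(M)})=o(1/T)$:

- Some candidate has value above $f^*-\eta$.
- Every candidate's sample mean is within $\eta$ of its value.
- The average value of the candidates is within $\eta$ of $\int f\,d\nu$.

They imply $f(\mathbf x^+)\ge f^*-3\eta$ and $|\hat\Delta-\Delta^*|\le4\eta$. Also, $\mathbf Y_{T_0}$ is a centered Gaussian vector with covariance $\sigma^2T_0P$. By a diagonal argument, there is a sequence $\eta_T\to0$ such that, with probability $1-o(1/T)$,
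$$f(\mathbf x^+)\ge f^*-\eta_T,\qquad|\hat\Delta-\Delta^*|\le\eta_T,\qquad\|\mathbf Y_{T_0}\|\le T^{1/4}.$$
Call such a pilot *good*.

We always have $R_T\le nBT$ and $\|\mathbf Y_t\|\le\sqrt nBT+\|\sum_{t'\le t}\boldsymbol\epsilon_{t'}\|$. So, bad pilots contribute $o(1)$ to $\bar R_T$, $F_T$, and $\mathbb E\|\mathbf Y_T\|$. The pilot iterations contribute $O(\ln^4T)$ to $\bar R_T$ and $o(1)$ to $F_T$. From now on, we condition on a good pilot. All estimates are uniform over good pilots.

Let $\Delta\triangleq f(\mathbf x^+)-\int f\,d\nu=\Delta^*-o(1)$. Given the past:

- A levelling iteration against $i$ has $\mathbb E[\mathbf u_t]=-\Delta P\mathbf e_i$ and $\|\mathbf u_t\|\le B$. Its expected full regret is $\Delta+n(f^*-f(\mathbf x^+))=(1+o(1))\Delta$.
- An ordinary iteration has $\mathbb E[\mathbf u_t]=\mathbf 0$ and $\|\mathbf u_t\|^2\le B\sum_ir_t^i$.

The type of an iteration is decided before its noise is drawn. The ordinary iterations therefore form an initial segment of a standard run of $\mathcal A$, and their total expected regret is at most $R_T^{\mathcal A}$.

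### B.2. Regret

Let $\ell$ be the expected number of levelling iterations. In each of them, $\langle P\mathbf e_i,\mathbf Y_{t-1}\rangle>D$. Expanding $\|\mathbf Y_t\|^2$ and summing over $t$ gives
$$\mathbb E\|\mathbf Y_T\|^2+(2\Delta D-B^2)\,\ell\le\|\mathbf Y_{T_0}\|^2+(n-1)\sigma^2T+BR_T^{\mathcal A}=(1+o(1))(n-1)\sigma^2T.$$
Hence $\Delta\ell\le(1+o(1))(n-1)\sigma^2T/(2D)$ and $\mathbb E\|\mathbf Y_T\|=O(\sqrt T)=o(T/D)$. The expected full regret after the pilot is at most $R_T^{\mathcal A}+(1+o(1))\Delta\ell$. Since $\bar R_T\le Q_T\le\bar R_T+\mathbb E\|\mathbf Y_T\|$, the regret bound follows. We also obtain
$$\sum_{T_0<t\le T}\mathbb E\|\mathbf u_t\|^2\le B^2\ell+BR_T^{\mathcal A}=o(T).\tag{9}$$

### B.3. Unfairness

**The target distribution.** On $\mathcal H$, let $U(\mathbf a)\triangleq(\max_ia_i-D)_+$ and $\theta\triangleq2\Delta/\sigma^2$. Let $\pi$ have density proportional to $e^{-\theta U}$. The function $U$ is convex. The conditional mean of $\mathbf u_{t+1}$ given the past is $-\Delta\mathbf v(\mathbf Y_t)$, where $\mathbf v(\mathbf Y_t)$ is a subgradient of $U$ at $\mathbf Y_t$. Set $\mathbf u_{T+1}\triangleq-\Delta\mathbf v(\mathbf Y_T)$.

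If $\boldsymbol\zeta\sim\pi$, then $\boldsymbol\zeta/D$ has density proportional to $\exp(-\theta D(\max_ia_i-1)_+)$. Here $\theta D\to\infty$, and $\|\mathbf a\|\le2n\max_ia_i$ on $\mathcal H$. By dominated convergence, for each fixed $s\in\mathbb R$,
$$\mathbb E\|\boldsymbol\zeta\|^2=O(D^2),\qquad\mathbb E\big[e^{sI(\boldsymbol\zeta)/D}\big]\to\mathbb E\big[e^{sI(\boldsymbol\zeta_0)}\big],\tag{10}$$
where $\boldsymbol\zeta_0$ is uniform on the simplex $\{\mathbf a\in\mathcal H:\max_ia_i\le1\}$.

We can write $\boldsymbol\zeta_0=\mathbf 1-n\mathbf E/\sum_iE_i$ with independent standard exponentials $E_i$. The ratio $\mathbf E/\sum_iE_i$ is independent of the sum, which has mean $n$. So, $\mathbb E[I(\boldsymbol\zeta_0)]=\mathbb E[I(-\mathbf E)]$. The gap between the $k$-th and $(k+1)$-th largest $E_i$ has mean $1/k$. By (1), $\mathbb E[I(\boldsymbol\zeta_0)]=\Xi(\mathbf w)$.

**Convergence to the target.** Write $\mathrm{Ent}(\mu)\triangleq\int\mu\ln\mu$, and let $\mathcal W$ be the 2-Wasserstein distance. We use Lemma 5 of Durmus et al. (2019): if $\mu$ and $\pi$ are distributions on a Euclidean space with finite second moments, $\mathrm{Ent}(\pi)<\infty$, and $\mu'$ is the convolution of $\mu$ with $\mathcal N(\mathbf 0,\sigma^2\mathrm{Id})$, then
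$$\sigma^2\big(\mathrm{Ent}(\mu')-\mathrm{Ent}(\pi)\big)\le\mathcal W^2(\mu,\pi)-\mathcal W^2(\mu',\pi).\tag{11}$$
For $t>T_0$, let $\mu_t$ be the law of $\mathbf Y_t$, and let $\tilde\mu_t$ be the law of $\mathbf Y_{t-1}+\mathbf u_t$. Then (11) applies on $\mathcal H$ with $\mu=\tilde\mu_t$ and $\mu'=\mu_t$.

Next, couple $\boldsymbol\zeta\sim\pi$ optimally with $\mathbf Y_t$, conditionally independently of $\mathbf u_{t+1}$ given $\mathbf Y_t$. Expanding $\mathbb E\|\mathbf Y_t+\mathbf u_{t+1}-\boldsymbol\zeta\|^2$ and using the subgradient inequality yields
$$2\Delta\Big(\int U\,d\mu_t-\int U\,d\pi\Big)\le\mathcal W^2(\mu_t,\pi)-\mathcal W^2(\tilde\mu_{t+1},\pi)+\mathbb E\|\mathbf u_{t+1}\|^2.$$
Since $2\Delta=\sigma^2\theta$, adding (11) gives
$$\sigma^2\,\mathrm{KL}(\mu_t\|\pi)\le\mathcal W^2(\tilde\mu_t,\pi)-\mathcal W^2(\tilde\mu_{t+1},\pi)+\mathbb E\|\mathbf u_{t+1}\|^2.$$
By (10), $\mathcal W^2(\tilde\mu_{T_0+1},\pi)=O(\sqrt T+D^2)=o(T)$. Telescoping and using (9), we get $\sum_{T_0<t\le T}\mathrm{KL}(\mu_t\|\pi)=o(T)$.

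Finally, the Donsker–Varadhan inequality gives
$$s\,\mathbb E[I(\mathbf Y_t)]/D\le\mathrm{KL}(\mu_t\|\pi)+\ln\mathbb E\big[e^{sI(\boldsymbol\zeta)/D}\big].$$
Averaging over $t$ and using (10), $\limsup sF_T/D\le\ln\mathbb E[e^{sI(\boldsymbol\zeta_0)}]$. Divide by $s$ and let $s\to0$ from each side to obtain $F_T/D\to\Xi(\mathbf w)$. ∎

## C. Proof of Theorem 3

**Step 1: a template.** Choose an instance, a horizon $\tau$, and an algorithm whose ratio in the definition of $C(\mathbf w)$ is below $C(\mathbf w)+\eta$. Rescale this instance so that its noises $\boldsymbol\xi_1,\dots,\boldsymbol\xi_\tau$ are standard Gaussian. Let $\mathbf b_s\triangleq\mathbb E[\mathbf r_s\mid P\boldsymbol\xi_1,\dots,P\boldsymbol\xi_\tau]$. This is a bounded nonnegative function of $P\boldsymbol\xi_1,\dots,P\boldsymbol\xi_{s-1}$ only. Define
$$\mathbf Z_s\triangleq\sum_{j\le s}P(\boldsymbol\xi_j-\mathbf b_j),\qquad\varphi\triangleq\frac1\tau\sum_{s\le\tau}\mathbb E[I(\mathbf Z_s)],\qquad q\triangleq\mathbb E\Big[\sum_{s\le\tau}\bar b_s-\min_iZ_\tau^i\Big]>0.$$
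By Jensen's inequality, $\varphi\le F_\tau$ and $q\le Q_\tau$, so $q\varphi<(C(\mathbf w)+\eta)\tau$. Both $q$ and $\varphi$ are continuous in $(\mathbf b_s)$ with respect to $L^1$. We may therefore take each $\mathbf b_s$ to be bounded, nonnegative, and Lipschitz while keeping this inequality. Then $\mathbf Z_s$ is a Lipschitz function of $(P\boldsymbol\xi_j)_{j\le s}$.

**Step 2: the algorithm.** Let $N\triangleq\lceil(\sigma qT/(\tau\beta_T))^2\rceil$, so that $N\to\infty$ and $N=o(T)$. After the pilot, run stages $j=1,2,\dots$, grouped into episodes of $\tau$ stages. Let $\mathbf V_j$ be the value of $\mathbf Y/(\sigma\sqrt N)$ at the end of stage $j$, and let $\mathbf V_0$ be its value after the pilot. If stage $j$ is the $s$-th stage of its episode, it proceeds as follows:

1. Let $\mathbf a_j$ be $\mathbf b_s$ evaluated at the earlier innovations of this episode. If $s=1$, add $\mathbf V_{j-1}-(\min_iV_{j-1}^i)\mathbf 1$.
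2. For each $i$, perform $\lfloor\sigma\sqrt Na_j^i/\hat\Delta\rfloor$ levelling iterations against party $i$.
3. Perform $N$ ordinary iterations, and record the *innovation* $\hat{\boldsymbol\xi}_j\triangleq\mathbf V_j-\mathbf V_{j-1}+P\mathbf a_j$.

By construction, $\mathbf V_j$ equals $\mathbf Z_s$ evaluated at the innovations of the current episode.

The algorithm stops at iteration $T$. As in Appendix B.1, we condition on a good pilot. Regret and $I$ are nonnegative, so it suffices to bound their sums over $J\triangleq\tau\lceil T/(\tau N)\rceil\sim T/N$ complete stages. For this analysis only, let $\mathcal A$ return $\mathbf x^*$ after its first $T$ batches.

**Step 3: the innovations are nearly Gaussian.** Now let $\boldsymbol\xi_j$ denote the total noise in the ordinary iterations of stage $j$, divided by $\sigma\sqrt N$. These vectors are independent and standard Gaussian. Put $\boldsymbol\delta_j\triangleq\hat{\boldsymbol\xi}_j-P\boldsymbol\xi_j$. The vector $\sigma\sqrt N\boldsymbol\delta_j$ is the sum of two terms:

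- A bias from rounding and from $\Delta/\hat\Delta=1+o(1)$, with norm at most $o(\sqrt N)\|\mathbf a_j\|+O(1)$.
- A sum of martingale differences with second moment $O(\sqrt N\,\mathbb E\|\mathbf a_j\|+\varrho_j)$, where $\varrho_j$ is the expected regret of $\mathcal A$ in stage $j$.

Hence, uniformly in $j$,
$$\mathbb E\|\boldsymbol\delta_j\|^2\le o(1)\big(1+\mathbb E\|\mathbf a_j\|^2\big)+O(\varrho_j/N).$$
We also have $\|\mathbf a_j\|=O(1+\|\mathbf V_{j-1}\|)$. By the Lipschitz property, $\mathbb E\|\mathbf V_j\|^2=O(1+\sum_{j'}\mathbb E\|\boldsymbol\delta_{j'}\|^2)$, where $j'\le j$ ranges over the same episode. So, $S\triangleq\sum_{j\le J}\mathbb E\|\boldsymbol\delta_j\|^2$ is finite by induction and satisfies
$$S\le o(1)\big(J+\|\mathbf V_0\|^2+S\big)+O(R_T^{\mathcal A}/N).$$
Both $\|\mathbf V_0\|^2$ and $R_T^{\mathcal A}/N$ are $o(J)$. Thus $S=o(J)$ and $\sum_{j\le J}\mathbb E[\|\mathbf a_j\|^2+\|\mathbf V_{j-1}\|^2]=O(J)$. Using the Lipschitz property once more,
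$$\sum_{j\le J}\mathbb E[I(\mathbf V_j)]\le(\varphi+o(1))J,\qquad\sum_{j\le J}\mathbb E[\bar a_j]\le(q+o(1))J/\tau.$$

**Step 4: regret and unfairness.** Each levelling iteration has expected full regret $(1+o(1))\hat\Delta$. Therefore,
$$\bar R_T\le(1+o(1))\,\sigma\sqrt N\,qJ/\tau+o(\beta_T)=(1+o(1))\beta_T.$$

During the ordinary iterations of stage $j$, $\mathbf Y$ is a martingale, so each of them has $\mathbb E[I(\mathbf Y)]\le\sigma\sqrt N\,\mathbb E[I(\mathbf V_j)]$.

Given the history at the start of stage $j$, the stage has $O(\sqrt N\|\mathbf a_j\|)$ levelling iterations. In each, the conditional mean of $\|\mathbf Y\|$ is $O(\sqrt N(\|\mathbf V_{j-1}\|+\|\mathbf a_j\|))$. All levelling iterations together thus add $O(NJ)=O(T)$ to the expected sum of $I$. It follows that
$$F_T\le(\varphi+o(1))\,\sigma\sqrt N=\Big(\frac{q\varphi}\tau+o(1)\Big)\frac{\sigma^2T}{\beta_T}\le(C(\mathbf w)+\eta+o(1))\frac{\sigma^2T}{\beta_T}.\qquad∎$$
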